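\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\loopie}{\mathcal{L}}
\newcommand{\ideal}[1]{\langle #1 \rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}

\title{From Binomials to Linear Loops, One Prime at a Time}
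\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Loop synthesis asks for a program loop whose variables obey prescribed
polynomial equations at every iteration. Kenison, Kov\'acs, and Varonka
solved this problem for \emph{pure difference} binomials. They showed that
if the exponent vectors of the binomials span a lattice $L$, then the lattice
ideal of the saturation of $L$ is the invariant ideal of a computable linear
loop with a rational diagonal update matrix.

We give a short, self-contained proof of their theorem, over any field of
characteristic zero. We start from a loop that multiplies its variables by
distinct primes, and eliminate a prime whenever an input binomial fails.
Correctness follows from two explicit identities. The proof uses no kernel
basis, orthogonal complement, or normal form, and it quotes no result on
toric ideals or recurrence sequences.
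\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{polynomial invariant} of a loop is a polynomial in the program
variables that vanishes in every state the loop reaches. These polynomials
form the \emph{invariant ideal} of the loop. In program verification one
usually starts with the loop and looks for its invariants. In \emph{loop
synthesis} the invariants are given, and the task is to find the
loop~\cite{HABK22}.

\smallskip
\noindent\textbf{Linear Loop Synthesis.}
We consider \emph{linear loops}
\[
  \loopie\colon\quad \bx\leftarrow\bm{s};\
  \textrm{while}\ \star\ \textrm{do}\ \bx\leftarrow M\bx,
\]
where $\bm{s}\in\QQ^d$, $M\in\QQ^{d\times d}$, and $\star$ indicates that the
guard is ignored. Kenison, Kov\'acs, and Varonka~\cite{KKV23} synthesise such
loops from \emph{pure difference binomials}, that is, differences of two
monomials. Their main result is the following; the notation is recalled in
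Section~\ref{sec:prelim}.

\begin{theorem}[{\cite[Theorem~3.7 and Corollary~3.8]{KKV23}}]\label{thm:main}
Let $\KK$ be a field of characteristic zero, let
$p_1,\dots,p_k\in\KK[x_1,\dots,x_d]$ be pure difference binomials, and let
$L\subseteq\ZZ^d$ be the lattice spanned by their exponent vectors. One can
compute a linear loop with a diagonal update matrix $M\in\QQ^{d\times d}$
whose invariant ideal is $I_{\Sat(L)}$. In particular, every polynomial in
$\ideal{p_1,\dots,p_k}$ is an invariant of this loop.
\end{theorem}

The statement in~\cite{KKV23} has $\KK=\overline{\QQ}$. The choice of field
plays no part in our argument.

\smallskip
\noindent\textbf{Linear Loops and Primes.}
Our construction begins with the loop that multiplies its variables by
$2,3,5,\dots$, and repairs it one binomial at a time. If a binomial fails
after the first iteration, then its two monomials have a ratio $r\neq1$. We
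treat the primes as unknowns, solve the equation $r=1$ for one of them, and
substitute the solution into all the multipliers.

\begin{example}\label{ex:curve}
Take $y-x^2$ and $z-x^3$, as in \cite[Example~1.1]{KKV23} up to sign. At
$(2,3,5)$ the first binomial asks for ``$3=2^2$'', so we replace $3$ by $4$.
The second then asks for ``$5=2^3$'', so we replace $5$ by $8$. The result is
the loop that starts at $(1,1,1)$ and repeats $(x,y,z)\leftarrow(2x,4y,8z)$.
\end{example}

\begin{example}\label{ex:cone}
Take $x^2z^2-y^4$. At $(2,3,5)$ it asks for ``$5^2=81/4$''. We square all
the multipliers, so that no root has to be taken, and then replace $5^2$ by
$81/4$. The new multipliers are $(4,9,81/4)$. The invariant ideal is
$\ideal{xz-y^2}$, which strictly contains the input ideal.
\end{example}

\noindent\textbf{Our Contributions.}
The theorem is known, and our contribution is its proof. The proof
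in~\cite{KKV23} first constructs an integer matrix whose kernel is $\Sat(L)$,
by taking orthogonal complements and clearing denominators. It then encodes
this matrix by primes, following Galuppi and Stanojkovski~\cite{GS20}.
Finally, it quotes a result of Kauers and Zimmermann~\cite{KZ08} on
bi-infinite recurrence sequences, and transfers it to sequences indexed
by~$\NN$. We proceed as follows.
\begin{enumerate}
\item The first two stages become a single update rule, which acts on the
loop itself. One identity shows both that the rule enforces the next binomial
and that it creates no multiplicative relation outside $\Sat(L)$
(Lemma~\ref{lem:relations}).
\item The third stage becomes a second identity. Modulo $I_{\Sat(L)}$, it
recovers any polynomial from its values on the orbit (Lemma~\ref{lem:recover}).
\end{enumerate}
The only outside facts we use are the existence of $d$ distinct primes and
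unique factorisation in $\ZZ$. Section~\ref{sec:synthesis} contains the whole
proof. Section~\ref{sec:further} derives consequences, and
Section~\ref{sec:discussion} discusses the origin of the ideas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monomials and Valuations}
Throughout, $\KK$ is a field containing $\QQ$, we write
$\KK[\bx]=\KK[x_1,\dots,x_d]$, and $0\in\NN$. We abbreviate
$x_1^{u_1}\cdots x_d^{u_d}$ to $\bx^{\bu}$. For $\bl\in\QQ_{>0}^d$, the number
$\bl^{\bu}$ is defined in the same way for all $\bu\in\ZZ^d$. The
\emph{exponent vector} of the pure difference binomial
$\bx^{\balpha}-\bx^{\bbeta}$ is $\balpha-\bbeta$.

For a prime $q$ and $r\in\QQ_{>0}$, let $v_q(r)\in\ZZ$ be the exponent of $q$
in the factorisation of $r$. Then $v_q(rr')=v_q(r)+v_q(r')$, and $r=1$ exactly
when $v_q(r)=0$ for all $q$.

\subsection{Lattices}
A \emph{lattice} is a subgroup $L\subseteq\ZZ^d$. Its \emph{saturation} and
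its \emph{lattice ideal} are
\begin{align*}
  \Sat(L)&=\{\bu\in\ZZ^d : c\bu\in L\text{ for some integer }c\neq0\},\\
  I_L&=\ideal{\bx^{\balpha}-\bx^{\bbeta} :
        \balpha,\bbeta\in\NN^d,\ \balpha-\bbeta\in L}\subseteq\KK[\bx].
\end{align*}
From the definition, $\Sat(L)$ is a lattice that contains $L$, and
$\Sat(\Sat(L))=\Sat(L)$.

\subsection{Loop Invariants}
The \emph{states} of a linear loop are $\bx(n)=M^n\bm{s}$ for $n\in\NN$, and
together they form its \emph{orbit}. The invariant ideal consists of the
$f\in\KK[\bx]$ with $f(\bx(n))=0$ for all $n\in\NN$. A loop is
\emph{non-trivial} if its orbit is infinite.

\section{From binomials to diagonal loops}\label{sec:synthesis}

We state the procedure and then verify it. Table~\ref{tab:examples} traces it
on the two running examples.

\subsection*{Loop Synthesis Procedure}\leavevmode\par\smallskip
\hrule\smallskip
\begin{description}[leftmargin=1.5em]
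\item[Input] Pure difference binomials $p_1,\dots,p_k$, where $k\geq0$, with
exponent vectors $\bb_1,\dots,\bb_k$.
\item[Step 1] Let $\bl=(\lambda_1,\dots,\lambda_d)$ be the first $d$ primes.
\item[Step 2] For $\bb=\bb_1,\dots,\bb_k$ in turn, compute $r=\bl^{\bb}$. If
$r\neq1$, choose a prime $q$ with $m:=v_q(r)\neq0$, and replace $\bl$ by the
vector $\bmu$ with entries
\[
  \mu_j=\lambda_j^{\,m}\;r^{-v_q(\lambda_j)}.
\]
\item[Output] The loop $\loopie$ with $\bm{s}=(1,\dots,1)$ and
$M=\diag(\lambda_1,\dots,\lambda_d)$.
\end{description}
\smallskip\hrule

\begin{table}[ht]
\caption{The procedure on the running examples}\label{tab:examples}
\centering
\begin{tabular}{|l||l|l|l|l|l|}\hline
 & $\bl$ & $\bb$ & $r$ & $(q,m)$ & $\bmu$\\ \hline
Example~\ref{ex:curve} & $(2,3,5)$ & $(-2,1,0)$ & $3/4$ & $(3,1)$ & $(2,4,5)$\\
 & $(2,4,5)$ & $(-3,0,1)$ & $5/8$ & $(5,1)$ & $(2,4,8)$\\ \hline
Example~\ref{ex:cone} & $(2,3,5)$ & $(2,-4,2)$ & $100/81$ & $(5,2)$
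 & $(4,9,81/4)$\\ \hline
\end{tabular}
\end{table}

The entries of $\bl$ are positive rationals at all times. Let $L$ be the
lattice spanned by $\bb_1,\dots,\bb_k$, and put $S=\Sat(L)$.

\subsection*{Steps 1 and 2: Relations among the multipliers}

\begin{lemma}\label{lem:relations}
For the final vector $\bl$ and all $\bu\in\ZZ^d$, we have $\bl^{\bu}=1$ if and
only if $\bu\in S$.
\end{lemma}

\begin{proof}
An update from $\bl$ to $\bmu$ satisfies, for every $\bu\in\ZZ^d$,
\begin{equation}\label{eq:update}
  \bmu^{\bu}
  \;=\;(\bl^{\bu})^{m}\,r^{-v_q(\bl^{\bu})}
  \;=\;\bl^{\,m\bu-v_q(\bl^{\bu})\bb}.
\end{equation}
The middle expression equals $1$ if $\bu=\bb$, and also if $\bl^{\bu}=1$. So
an update enforces the current relation and keeps the earlier ones. At the
end, therefore, $\bl^{\bu}=1$ for all $\bu\in L$. This extends to $\bu\in S$,
because $1$ is the only positive rational root of unity.

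Conversely, the implication $\bl^{\bu}=1\Rightarrow\bu\in S$ holds after
Step~1, since distinct primes satisfy $\bl^{\bu}=1$ only for $\bu=\bm{0}$.
Each update preserves it: if $\bmu^{\bu}=1$, then the last expression
in~\eqref{eq:update} gives $m\bu-v_q(\bl^{\bu})\bb\in S$, so $m\bu\in S$, and
so $\bu\in S$.
\end{proof}

\subsection*{Output: The invariant ideal}

The states of $\loopie$ are $\bx(n)=(\lambda_1^n,\dots,\lambda_d^n)$, so the
monomial $\bx^{\bu}$ takes the value $(\bl^{\bu})^n$ at $\bx(n)$.

\begin{lemma}\label{lem:recover}
For each $f\in\KK[\bx]$ with $t$ terms, there are
$h_0,\dots,h_{t-1}\in\KK[\bx]$ such that
\begin{equation}\label{eq:recover}
  f\;\equiv\;\sum_{n<t}f(\bx(n))\,h_n \pmod{I_S}.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=\sum_{\bu\in U}c_{\bu}\bx^{\bu}$ with $|U|=t$. Choose $W\subseteq U$
containing one exponent for each value that $\bl^{\bu}$ takes on $U$. Define
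the $h_n$ by Lagrange's formula, in a new variable $T$:
\[
  H(T)\;=\;\sum_{\bw\in W}\bx^{\bw}\prod_{\bw'\in W\setminus\{\bw\}}
       \frac{T-\bl^{\bw'}}{\bl^{\bw}-\bl^{\bw'}}
  \;=\;\sum_{n<t}h_nT^n .
\]
For $\bu\in U$ we have $H(\bl^{\bu})=\bx^{\bw}$, where $\bw\in W$ satisfies
$\bl^{\bw}=\bl^{\bu}$. By Lemma~\ref{lem:relations}, $\bu-\bw\in S$, so
$\bx^{\bu}\equiv H(\bl^{\bu})$ modulo $I_S$. Summing over $U$ gives
$f\equiv\sum_{\bu}c_{\bu}H(\bl^{\bu})=\sum_{n<t}f(\bx(n))\,h_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\balpha-\bbeta\in S$, then $\bl^{\balpha}=\bl^{\bbeta}$ by
Lemma~\ref{lem:relations}. Hence each generator $\bx^{\balpha}-\bx^{\bbeta}$
of $I_S$ is an invariant of $\loopie$. Conversely, every invariant lies in
$I_S$ by~\eqref{eq:recover}. The $p_i$ are among the generators of $I_S$, and
the procedure computes $\loopie$ with at most $k$ updates.
\end{proof}

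\section{Further results}\label{sec:further}

The existence results of~\cite{KKV23} follow from our procedure as well. We
keep the notation of Section~\ref{sec:synthesis}.

\subsection{Non-Trivial Loops}
A \emph{toric ideal} is the lattice ideal of $\{\bu\in\ZZ^d:A\bu=\bm{0}\}$ for
an integer matrix $A$.

\begin{corollary}[{cf.\ \cite[Theorems~5.1 and~5.2]{KKV23}}]
The loop $\loopie$ is non-trivial if and only if $L$ has rank less than $d$.
In particular, it is non-trivial whenever $k\leq d-1$. Moreover, every toric
ideal other than $\ideal{x_1-1,\dots,x_d-1}$ is the invariant ideal of a
non-trivial linear loop.
\end{corollary}

\begin{proof}
The $\lambda_j$ are positive, so the orbit is finite exactly when they all
equal $1$. By Lemma~\ref{lem:relations} this means $S=\ZZ^d$, that is, $L$ has
rank $d$. In that case the orbit is a single point, with ideal
$\ideal{x_1-1,\dots,x_d-1}$. For the last assertion, note that the kernel of
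$A$ is its own saturation, and apply Theorem~\ref{thm:main} to binomials whose
exponent vectors span this kernel.
\end{proof}

\subsection{Irreducible Binomials}

\begin{corollary}[{cf.\ \cite[Corollary~1.3]{KKV23}}]
If the input is a single pure difference binomial $p$ that is irreducible
over $\QQ$, then the invariant ideal of $\loopie$ is $\ideal{p}$.
\end{corollary}

\begin{proof}
Write $p=\bx^{\balpha}-\bx^{\bbeta}$ and $\bb=\balpha-\bbeta$. No variable
divides $p$, so $\balpha$ and $\bbeta$ have disjoint supports. If an integer
$g>1$ divided every entry of $\bb$, then $\bx^{\balpha/g}-\bx^{\bbeta/g}$
would be a proper factor of $p$. Hence $S=\ZZ\bb$. Up to sign, each generator
of $I_S$ is thus a monomial times $\bx^{n\balpha}-\bx^{n\bbeta}$ for some
$n\in\NN$, and is divisible by $p$. So $I_S=\ideal{p}$.
\end{proof}

\begin{remark}
For $P\in\GL_d(\KK)$, the loop with update matrix $P^{-1}MP$ and initial
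vector $P^{-1}\bm{s}$ has states $P^{-1}\bx(n)$. It therefore has the
polynomials $p_i(P\bx)$ as invariants, as in \cite[Theorem~4.1]{KKV23}. Its
entries lie in $\KK$, and they are rational if those of $P$ are.
\end{remark}

\subsection{A Finite Test for Invariants}
Identity~\eqref{eq:recover} involves only finitely many states. Together with
Theorem~\ref{thm:main}, it gives the following.

\begin{corollary}\label{cor:test}
A polynomial with at most $t$ terms lies in $I_{\Sat(L)}$ if and only if it
vanishes at the first $t$ states of $\loopie$.
\end{corollary}

\section{Discussion and Conclusions}\label{sec:discussion}

\noindent\textbf{Related Works.}
Theorem~\ref{thm:main} is due to Kenison, Kov\'acs, and
Varonka~\cite{KKV23}. The idea of building the multipliers from distinct
primes comes from Galuppi and Stanojkovski \cite[Proposition~14]{GS20}, who
realise every affine toric variety as the closure of a cyclic matrix group.
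They start from a given monomial parametrisation. Both proofs rely on
\cite[Proposition~5]{KZ08}, a more general result that describes the algebraic
relations among $n,\lambda_1^n,\dots,\lambda_d^n$ for arbitrary non-zero
algebraic $\lambda_j$. The link between such relations and multiplicative
ones also underlies the algorithm of Derksen, Jeandel, and
Koiran~\cite{DJK05}. Ait El Manssour et al.~\cite{AKSVW24} treat arbitrary
lattices over $\overline{\QQ}$, by way of elementary divisors.

Written out in full, the route of~\cite{KKV23} needs two pieces of theory.
One is duality for subspaces of $\QQ^d$, or a normal form for integer
matrices, to produce a matrix with kernel $\Sat(L)$. The other is the linear
independence of distinct geometric sequences, applied after reduction modulo
the lattice ideal. In our proof, \eqref{eq:update} and~\eqref{eq:recover} do
this work, and each is checked by substitution. (The ideal saturation and
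prime decomposition discussed in~\cite{KKV23} are not needed for
Theorem~\ref{thm:main} by either route.)

Both identities have classical sources. The update in Step~2 is a
division-free Gaussian elimination step, written multiplicatively. Applying
it to the multipliers lets us verify the result without mention of rank,
bases, or echelon form. Replacing a monomial by a representative of its class
is standard for toric ideals \cite[Chapter~4]{Stu96}. Lagrange's formula is
the usual way to solve the transposed Vandermonde systems of sparse
interpolation~\cite{Zip90}. For $k=0$, Corollary~\ref{cor:test} is the zero
test at powers of primes from the work of Grigoriev and
Karpinski~\cite{GK87} and of Ben-Or and Tiwari~\cite{BT88}.

\smallskip
\noindent\textbf{Conclusions and Future Directions.}
Loop synthesis for pure difference binomials reduces to one update rule,
applied at most once per binomial. The procedure is incremental, since a new
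binomial can be imposed on a loop that has already been synthesised. It also
needs no general integer factorisation, since only the first $d$ primes ever
occur in $\bl$.

We note two limitations. First, we claim no gain in bit complexity. Each
update raises the multipliers to a power, and we have not tried to control
the resulting growth. Second, the multiplicative relations among positive
numbers always form a saturated lattice. As in~\cite{KKV23}, the method
therefore realises $I_{\Sat(L)}$, and it does not realise $I_L$ when
$L\neq\Sat(L)$. It would be interesting to find an equally short treatment of
those non-saturated lattices whose ideals are invariant ideals of rational
loops.

\end{document}
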